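\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}

\title{Hidden in Plain Sight: Markovian and Minimum-Entropy\\
Avoidance Couplings on Complete Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An avoidance coupling moves several walkers on a graph in turn, so that they
never meet while each one alone is a simple random walk. Angel, Holroyd,
Martin, Wilson and Winkler asked how many walkers fit on the complete graph
when each move may depend only on the current positions. For general $n$,
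the best such Markovian couplings had order $n/\log n$ walkers. We construct
Markovian couplings of $n-O(n^{8/9})$ walkers, with or without loops, so the
optimal density is one. The method has a parallel in information-indexed calibration
auditing: the coupling stores its memory in features that an observer of any
single walker cannot see. The same viewpoint applies to their question on
minimum entropy. Any coupling driven by a hidden Markov state of finite
entropy can be replaced by one whose walkers together have the entropy rate
of a single walk. On the looped graph this holds for every coupling, after
adding three vertices.
\end{abstract}

\section{Introduction}

Random walks that would collide if independent can be kept apart by coupling
them. \citet{angel} began the study of this phenomenon for walkers that take
turns on the complete graph $K_n$, or on the graph $K_n^*$ with a loop at each
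vertex. They concentrated on \emph{Markovian} couplings, in which the law of
the next move depends only on where the walkers stand and whose turn it is.

This restriction has real force. Two walkers can avoid each other on $K_3^*$,
but not in a Markovian way \citep[Theorem~3.1]{angel}. The Markovian part of
their Open Problem~1 asks whether linearly many walkers are possible for all
$n$, and whether there is an upper bound $cn$ with $c<1$.
\citet[Section~2.1]{bates} single out the first of these questions again.
Open Problem~5 of \citet{angel} concerns randomness instead of memory. If an
avoidance coupling exists, is there a stationary one with the entropy of a
single walk?

We describe both problems in language from forecast evaluation.
\citet{antonov} index calibration by what an auditor observes. Calibration
for a well-informed auditor implies calibration for a less informed one, and
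the less informed auditor may be blind to structure that the other can exploit.
An avoidance coupling only has to satisfy $k$ poorly informed auditors, each
watching one walker. Whatever they cannot see is free for other uses. We use
this freedom first to store memory and then to remove randomness.

\subsection{Related work and contributions}

For all $n$, \citet[Theorem~7.1]{angel} give Markovian couplings of up to
$n/(56\log_2 n)$ walkers on $K_n$ and $n/(8\log_2 n)$ walkers on $K_n^*$.
They also show that their ingredients cannot improve this order for general
$n$. When $k$ is a power of two, they couple $k$ walkers on $K_{2k+1}$,
$K_{2k+1}^*$ and $K_{2k}^*$, in a Markovian way and with minimum entropy.
\citet{feldheim} couples $\lceil n/4\rceil$ walkers on $K_n$, using hidden
vertex labels that destroy the Markov property. \citet{bates} prove that no
avoidance coupling has more than $\lceil n-\log n\rceil$ walkers when $n\ge3$.

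Several devices below have earlier sources. Moving walkers in clusters and
sending them to an extra vertex by thinning both come from
\citet[Lemma~7.2 and Theorem~5.1]{angel}. Relabelling through spare vertices
is due to \citet{feldheim}. Our entropy argument follows the spirit of the
weak approximation of joinings by \citet{burton}. Low-entropy couplings of
finite distributions, without avoidance constraints, are studied by
\citet{cicalese}.

Our contributions are the following.
\begin{enumerate}
\item \textbf{Markovian couplings of density one.}
We couple $n-O(n^{8/9})$ walkers on both $K_n$ and $K_n^*$
(Theorem~\ref{thm:markov}). This settles both Markovian questions in Open
Problem~1.

\item \textbf{Minimum entropy without losing walkers.}
We answer Open Problem~5 affirmatively for every coupling with a hidden
Markov state of finite entropy, and in particular for every Markovian
coupling (Theorem~\ref{thm:entropy}).

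\item \textbf{Arbitrary couplings on the looped graph.}
Any coupling of $k$ walkers on $K_n^*$ yields a minimum-entropy coupling of
$k$ walkers on $K_{n+3}^*$ (Theorem~\ref{thm:arbitrary}).
\end{enumerate}

\section{Information-aware avoidance couplings}

\textbf{The protocol.}
Let $G$ be $K_n$ or $K_n^*$. Put $\eta=1$ in the first case and $\eta=0$ in the
second. Simple random walk on $G$ has kernel
$P(u,v)=(1-\eta\mathbf 1\{u=v\})/(n-\eta)$ and entropy rate $h=\log(n-\eta)$.
We always start it from the uniform law. In each round, walkers $1,\dots,k$
move in this order. We write $X_t^i$ for the position of walker $i$ after
round $t$, and $X_t=(X_t^1,\dots,X_t^k)$.

\begin{definition}[Avoidance coupling]
The process $X$ is \emph{collision-free} if almost surely
\[
X_t^i\ne X_t^j\quad\text{and}\quad X_{t+1}^i\ne X_t^j
\qquad\text{for all $t$ and all $i<j$.}
\]
It is \emph{faithful} if each $X^i$ is a simple random walk. An
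\emph{avoidance coupling} has both properties. It is \emph{Markovian} if the
conditional law of each move, given all earlier positions, is a function of
the current positions and the index of the moving walker.
\end{definition}

We use the same terms for copies of any other Markov chain.

\textbf{Monitoring information.}
An auditor of walker $i$ is a filtration $\mathbb H=(\mathcal H_t)$ to which
$X^i$ is adapted. The walker is \emph{$\mathbb H$-calibrated} if $X_1^i$ has the
prescribed initial law and
\[
\PP(X_t^i=v\mid\mathcal H_{t-1})=P(X_{t-1}^i,v)
\qquad\text{for all $v$ and $t\ge2$.}
\]
Faithfulness is calibration in the walker's own filtration. The null
hierarchy of \citet[Proposition~2.2]{antonov} takes the following form, which
is immediate from the tower property.

\begin{proposition}[Calibration transfers to coarser auditors]
\label{prop:transfer}
If each walker is calibrated for some auditor, then $X$ is faithful.
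Different walkers may have different auditors.
\end{proposition}

In each construction we therefore reveal enough extra information to make one
walker's conditional law explicit, while withholding the information that
coordinates it with the others.

\begin{definition}[Hidden states and minimum entropy]
Suppose that $X_t=F(\Sigma_t)$ for a time-homogeneous Markov chain $\Sigma$.
We call $X$ \emph{finite-state} if $\Sigma$ has finitely many states. We call
$X$ \emph{tame} if $\Sigma$ is stationary on a countable space and the Shannon
entropy $H(\Sigma_1)$ is finite.

A stationary coupling has entropy rate
$h(X)=\inf_m H(X_1,\dots,X_m)/m\ge h$. It has \emph{minimum entropy} if
$h(X)=h$.
\end{definition}

Every Markovian coupling is finite-state, with $\Sigma_t=X_t$.

\section{Markovian couplings and minimum entropy}

\textbf{Storing memory in unobserved features.}
Suppose that $w$ walkers enter an empty copy of $\mathbb Z_q$, where $w\le q$.
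Place walker $j$ at $a(j)+\zeta$, with $a$ injective and $\zeta$ uniform.
Each position is uniform whatever $a$ is, while the relative positions reveal
$a$ up to a shift. The cluster thus carries a message that is invisible to the
auditor of any one member. We use these messages to record the hidden state
of the coupling that moves the clusters.

\begin{theorem}[Markovian couplings of density one]
\label{thm:markov}
There is an absolute constant $C$ such that, for every $n\ge2$, both $K_n$ and
$K_n^*$ admit a Markovian avoidance coupling of at least $n-Cn^{8/9}$ walkers.
\end{theorem}

\begin{remark}[Why a code is needed]
Faithfulness sometimes forces a cluster to remain on the same set of vertices.
It then cannot choose its arrangement freely, and it needs memory of its own.
We ensure that few clusters are in this situation in every round. An
error-correcting code lets the other clusters carry their memory. Writing the
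codeword twice keeps it readable in the middle of a round.
\end{remark}

\textbf{Removing unobserved randomness.}
Over $T$ rounds, the $k$ auditors impose only $e^{hT+O(1)}$ linear constraints
on the joint law. That many joint trajectories suffice to satisfy them all.
A hidden Markov state lets us join such sparse pieces without disturbing any
walker's law.

\begin{theorem}[Minimum entropy]
\label{thm:entropy}
If $G$ admits a finite-state or tame avoidance coupling of $k$ walkers, then it
admits a stationary minimum-entropy avoidance coupling of $k$ walkers.
\end{theorem}

In particular, Theorems~\ref{thm:markov} and~\ref{thm:entropy} give
minimum-entropy couplings of $(1-o(1))n$ walkers on both graphs.

\begin{remark}[Betting interpretation]
An auditor who sees all the walkers can bet against their independence using
the likelihood ratio. Its expected log-wealth grows at rate
$kh-h(X)\le(k-1)h$. Minimum entropy makes this rate as large as possible,
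although no single-walker auditor can profit.
\end{remark}

\textbf{Arbitrary couplings.}
A general coupling may depend on its remote past in an uncontrolled way. When
loops are allowed, we can occasionally restart it without revealing the new
configuration to any single-walker auditor.

\begin{theorem}[Three extra vertices suffice]
\label{thm:arbitrary}
If $K_n^*$ admits any avoidance coupling of $k$ walkers, then $K_{n+3}^*$ admits
a tame one, and hence also a stationary minimum-entropy one.
\end{theorem}

Appendix~\ref{app:method} describes an auxiliary finite-state coupling, and
Appendix~\ref{app:proofs} contains the proofs.

\section{Conclusion}

On large complete graphs, neither the Markov property nor minimum entropy
costs a positive fraction of the walkers. Both facts follow from the gap
between what one walker reveals and what the whole configuration contains.

Our answer to Open Problem~5 is not complete. We do not remove the three extra
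vertices in Theorem~\ref{thm:arbitrary}, and its proof uses loops. Our
minimum-entropy couplings need not be Markovian. Finally, the least number of
vacant vertices in a Markovian coupling is only known to lie between
$\log n-1$ and $O(n^{8/9})$.

\subsection*{AI use statement}
This paper was written by an AI model. The proofs have not been independently
refereed.

\appendix

\section{Methodological details}
\label{app:method}

The proof of Theorem~\ref{thm:markov} uses one auxiliary coupling twice: to
move clusters, and to move walkers within a cluster.

\begin{definition}[Lane chain]
Fix $B\ge17$. There are $L$ \emph{lanes}, and lane $\ell$ consists of
$B_\ell\in\{B,B+1\}$ \emph{sites}, identified with $\mathbb Z_{B_\ell}$. A
\emph{lane chain} is a Markov chain on sites of the following form.
\begin{itemize}
\item Its lane is a Markov chain with initial law $p_0$ and kernel $p$. All
entries of $p_0$ and $p$ are at most $\bar p$, where $\bar p\le1/(16B^2)$.
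\item At time $1$, and on each change of lane, its site is uniform in the lane.
\item On remaining in lane $\ell$, it keeps its site with probability
$\theta_\ell/B_\ell$, for a fixed $\theta_\ell\in[0,1]$. Otherwise it moves to
a uniform other site of that lane.
\end{itemize}
\end{definition}

Put
\[
\tau=2B,\qquad S=B-16,\qquad g=\lfloor1/\bar p\rfloor-\tau,\qquad Q=\tau(S+1).
\]
Then $\bar p\le1/(8Q)$ and $L\ge1/\bar p\ge16B^2$. We couple $Sg$ walkers,
split into consecutive blocks $1,\dots,S$ of size $g$.

\subsection{Stage 1: choosing lanes}

Write $\Lambda_t^i$ for the lane of walker $i$ in round $t$. A lane is
\emph{recent} for $i$ in round $t$ if $i$ visited it in one of the rounds
$t-\tau,\dots,t-1$. A walker visiting a recent lane takes \emph{seat} $0$ there.
Otherwise its seat is its block number. Let
$p_i(\ell)=p(\Lambda_{t-1}^i,\ell)$, or $p_0(\ell)$ when $t=1$. Round $t$ has
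three steps, each using fresh randomness.

\begin{enumerate}
\item \textbf{Fallback.}
Let $f_i$ be $p_i$ conditioned on the lanes that are not recent for $i$. Then
$f_i(\ell)\le\bar p/(1-\tau\bar p)\le1/g$. Within a block, the matrix
$(f_i(\ell))$ has row sums one and column sums at most one. By the
Birkhoff--von Neumann theorem, it is a convex combination of matrices of
injections. Draw distinct fallback lanes for the block with marginals $f_i$.

\item \textbf{Lottery.}
Each lane $\ell$ independently draws $J_t^\ell$ uniformly from $2Q$ symbols:
$Q$ blanks and the $Q$ tickets in $\{1,\dots,\tau\}\times\{0,\dots,S\}$.
If $\ell$ is recent for $i$, and the last visit was in round $t-j$ in seat $b$,
then $i$ holds ticket $(j,b)$ for $\ell$. It \emph{wins} $\ell$ if this ticket
is drawn.

\item \textbf{Choice.}
Let $E_t^i(\ell)$ be the event that $\ell$ is the only lane won by $i$ in round
$t$, and that $J_{t-1}^\ell$ was blank or was won by $i$. If $i$ has $r$ recent
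lanes, define for each of them
\[
u_t^i(\ell)=\frac{\beta}{2Q}\Bigl(1-\frac1{2Q}\Bigr)^{r-1}.
\]
Here $\beta=1$ if $i$ won $\ell$ in round $t-1$, $\beta=Q/(2Q-1)$ if it then
held a losing ticket for $\ell$, and $\beta=1/2$ if it held none. Since
$r\le\tau\le Q$, we have $u_t^i(\ell)\ge1/(8Q)\ge\bar p$. On $E_t^i(\ell)$,
the walker takes lane $\ell$ with probability $p_i(\ell)/u_t^i(\ell)$. In every
other case it takes its fallback lane.
\end{enumerate}

\subsection{Stage 2: choosing sites}

This stage treats lanes independently, using randomness independent of
Stage~1. Fix a lane $\ell$ and work in $\mathbb Z_{B_\ell}$.

\textbf{Pointer.}
Let $x_1$ be uniform and set $x_{t+1}=x_t-8-D_t$, where $D_t\in\{0,1\}$ is
defined as follows. Split time into periods of $B$ rounds. For each period,
independently draw a uniform integer $U\in\{0,\dots,B_\ell-1\}$, and set
$D_t=1$ in exactly its first $U$ rounds. Any $2B$ consecutive rounds contain a
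whole period, so
\begin{equation}\label{eq:pointer}
x_t\text{ is uniform and independent of }(x_s)_{s\le t-\tau}.
\end{equation}

\textbf{Reserved sites.}
Independently for each $t\ge0$, draw a uniform ordered pair $(\xi_t,\xi'_t)$
of distinct sites. Write $M_t$ for this pair and also for its underlying set.

\textbf{Placement in round $t$.}
\begin{enumerate}
\item The walker in seat $0$, if any, takes $\xi_t$ unless it is already there.
In that case it stays with probability $\theta_\ell$ and otherwise takes
$\xi'_t$.
\item Suppose that the walker with seat $0$ of this lane in round $t+1$ has a
seat $b\ge1$ of this lane in round $t$. Call it the \emph{anchor}. It takes the
first of $x_t+b,x_t+b+1,\dots$ outside $M_{t-1}\cup M_t$.
\item Delete $M_{t-1}\cup M_t\cup M_{t+1}$ and the anchor's site from the list
$x_t+1,\dots,x_t+B_\ell$. Every other walker with a seat $b\ge1$ takes the
$b$th remaining site.
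\end{enumerate}
A walker in seat $b\ge1$ therefore stands at $x_t+b+e$ for some $0\le e\le7$.

\section{Theoretical details}
\label{app:proofs}

\subsection{Supporting lemmas}

\begin{lemma}[Lane coupling]
\label{lem:lane}
Appendix~\ref{app:method} defines a finite-state avoidance coupling of
$(B-16)(\lfloor1/\bar p\rfloor-2B)$ copies of the lane chain. It has
$\exp(O(B^2L\log L))$ hidden states. In each round, at most one walker per lane
remains in that lane from the preceding round.
\end{lemma}

\begin{proof}
\emph{Seats.}
We show by induction that each seat has at most one occupant per round. For
nonzero seats, fallback lanes within a block are distinct. For seat $0$, the
induction hypothesis gives distinct tickets to distinct walkers, so each lane
has at most one winner. A walker that remains in its lane takes seat $0$,
which proves the last assertion. The definition of $E_t^i(\ell)$ also shows
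that occupants of seat $0$ of one lane in consecutive rounds must be the same
walker.

\emph{The lane process is faithful.}
Let $\mathcal H_{t-1}^i$ be generated by all Stage~1 randomness through round
$t-2$, the set of lanes won by $i$ in round $t-1$, and $\Lambda_{t-1}^i$.
These $\sigma$-fields form a filtration. They determine $p_i$, $f_i$, $u_t^i$
and the tickets of $i$ in round $t$.

Given the randomness through round $t-2$, the lane $\Lambda_{t-1}^i$ depends on
the draws $J_{t-1}$ only through the set of lanes that $i$ wins. Hence, given
$\mathcal H_{t-1}^i$, the symbol $J_{t-1}^\ell$ is uniform on the values
consistent with whether $i$ won $\ell$. The probability that it was blank or
won by $i$ is thus $\beta$. As the draws $J_t$ are fresh,
\[
\PP\bigl(E_t^i(\ell)\mid\mathcal H_{t-1}^i\bigr)=u_t^i(\ell)
\qquad\text{for every recent lane }\ell.
\]
These events are disjoint, so each recent lane is taken with conditional
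probability $p_i(\ell)$. The fallback has law $f_i$ even given the whole past,
the draws $J_t$ and the acceptance coins. Every other lane is therefore also
taken with conditional probability $p_i(\ell)$.
Proposition~\ref{prop:transfer} shows that $\Lambda^i$ has the required law.

\emph{The site process is faithful.}
Condition on all of Stage~1 and consider a visit of walker $i$ to lane $\ell$ in
round $t$. Its positions in other lanes use independent randomness and may be
ignored.

If its seat is nonzero, all its earlier visits to $\ell$ occurred by round
$t-\tau-1$. Those positions depend only on $(x_s)_{s\le t-\tau-1}$,
$(M_s)_{s\le t-\tau}$ and earlier staying coins. By \eqref{eq:pointer}, the
tuple $(x_t,M_{t-1},M_t,M_{t+1})$ is independent of these variables, and its
law is invariant under rotations of the lane. The placement rule commutes with
rotations. The new site is therefore uniform given the walker's past, as
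required.

If its seat is $0$, its earlier positions do not depend on $M_t$. This is clear
for rounds up to $t-2$. If it was in this lane in round $t-1$, then it either
had seat $0$ or was the anchor, and neither rule uses $M_t$. So a walker
arriving from another lane gets a uniform site. A walker already in the lane
stays with probability $\theta_\ell/B_\ell$, and by symmetry is otherwise
uniform on the other sites.

\emph{There are no collisions.}
Only walkers in the same lane can collide. Within a round, nonzero seats
receive distinct sites. The occupant of seat $0$ in round $t$ lies in $M_t$.
Walkers with nonzero seats in rounds $t-1,t,t+1$ avoid $M_t$, except possibly
the anchor of round $t-1$, which is that same occupant. Consecutive occupants
of seat $0$ also coincide.

It remains to consider $i<j$, where $i$ has seat $b'\ge1$ in round $t+1$ and
$j$ has seat $b\ge1$ in round $t$. Then $b'\le b$, and their sites differ by
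\[
(x_t+b+e)-(x_{t+1}+b'+e')=(b-b')+(e-e')+8+D_t .
\]
This integer lies in $[1,S+15]=[1,B-1]$, so it is nonzero modulo $B_\ell$.

\emph{The hidden state.}
At time $t$, record all lanes and seats in rounds $t-\tau,\dots,t+1$, using a
blank entry for rounds before the first. Record also the current sites and
$t\bmod B$. For each lane, record $J_{t+1}$, $x_t$, $M_t$, $M_{t+1}$ and the
current period's $U$. The next record is obtained from this one by a fixed rule
and fresh randomness. Since $Sg\le BL$ and $B\le L$, a record has
$O(B^2L\log L)$ bits.
\end{proof}

\begin{corollary}[Coupling within a cluster]
\label{cor:inner}
For large $q$ there is $w=q-O(q^{2/3})$, with $w\le q$, such that the complete
graphs on $q$ and on $q+1$ vertices, with or without loops, admit finite-state
avoidance couplings of $w$ walkers with $\exp(O(q^{4/3}\log q))$ hidden states.
\end{corollary}

\begin{proof}
Let $b=\lfloor(q/32)^{1/3}\rfloor$. Since $q\ge b^2$, the vertices can be split
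into $O(q/b)$ lanes of size $b$ or $b+1$. Simple random walk is then a lane
chain with $\theta_\ell=1-\eta$ and $\bar p=(b+1)/(q-1)\le1/(16b^2)$. Apply
Lemma~\ref{lem:lane}.
\end{proof}

\begin{lemma}[Sparsification]
\label{lem:sparse}
Let $X$ be a tame avoidance coupling of $k$ walkers on $G$, let $m\ge1$, and let
$\varepsilon>0$. There is a tame avoidance coupling $X'$ of $k$ walkers on $G$
with $h(X')<h+\varepsilon$, such that the laws of $(X_1,\dots,X_m)$ and
$(X'_1,\dots,X'_m)$ are within $\varepsilon$ in total variation.
\end{lemma}

\begin{proof}
Write $X_t=F(\Sigma_t)$, extend $\Sigma$ to all integer times, and fix $T\ge m$.
Call $(\Sigma_{jT})_{j\in\mathbb Z}$ the skeleton. Given the skeleton, the
pieces $(X_{jT+1},\dots,X_{(j+1)T})$ are independent. Piece $j$ has a law
$\nu_{a,b}$ depending only on $a=\Sigma_{jT}$ and $b=\Sigma_{(j+1)T}$.

Associate with a piece $y$ the vector whose coordinates are
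\begin{itemize}
\item the indicator that walker $i$ follows $\gamma$ in $y$, for each $i$ and
each walk $\gamma$ with $T$ vertices in $G$;
\item the number of occurrences in $y$ of each sequence of $m$ configurations.
\end{itemize}
Its dimension is at most $\Delta=kn(n-\eta)^{T-1}+n^{km}$. By Carath\'eodory's
theorem, its mean under $\nu_{a,b}$ is also its mean under some law
$\nu'_{a,b}$ on at most $\Delta+1$ points of the support of $\nu_{a,b}$.

Keep the skeleton and draw the pieces conditionally independently from the
laws $\nu'_{a,b}$. Each possible piece is a collision-free continuation of
$F(a)$ ending in $F(b)$, so the result is collision-free. An auditor who sees
one walker and the entire skeleton observes the same law as before. In
particular, the result is faithful.

Shift time by an independent uniform element of $\{0,\dots,T-1\}$ to obtain a
stationary coupling $X'$. It is tame: its state consists of the phase, the two
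endpoint states and the current piece. Describing the skeleton first and the
pieces second gives
\[
h(X')\le\frac{H(\Sigma_1)+\log(\Delta+1)}{T},
\]
and the right side tends to $h$ as $T\to\infty$.

With probability $1-(m-1)/T$, rounds $1,\dots,m$ lie in one piece. Given this
event, their law is the normalized vector of expected occurrence counts. These
counts were preserved, so by stationarity this is the law of $(X_1,\dots,X_m)$.
The total variation distance is thus at most $(m-1)/T$. Take $T$ large.
\end{proof}

\subsection{Missing proofs}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
By enlarging $C$, we may assume that $n$ is large.

\emph{Step 1: sites and clusters.}
Put $B=\lfloor(n/2)^{1/6}\rfloor$ and $q=B^2$. The integers $Bq=B^3$ and
$(B+1)(q+1)$ are coprime, and their product is at most $2B^6\le n$. Hence $n$
is a nonnegative integer combination of them. Partition the vertices into
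$L=\Theta(B^3)$ lanes. Each lane has either $B$ sites of $q$ vertices or $B+1$
sites of $q+1$ vertices. Write $q_\ell$ for the size of a site in lane $\ell$,
and identify each such site with $\mathbb Z_{q_\ell}$.

The site visited by a simple random walk on $G$ is a lane chain. Indeed, we may
take $\bar p=(B+1)(q+1)/(n-1)=O(B^{-3})$. Given that the walk remains in lane
$\ell$, it keeps its site with probability
\[
\frac{q_\ell-\eta}{B_\ell q_\ell-\eta}\le\frac1{B_\ell}.
\]
Lemma~\ref{lem:lane} gives an \emph{outer} coupling of
\[
\kappa=\frac{n}{B^2}\bigl(1-O(1/B)\bigr)\ge\frac{BL}{2}
\]
copies of this chain. Replace each copy by a \emph{cluster} of $w$ walkers, with
$w$ from Corollary~\ref{cor:inner}. The members of a cluster are numbered
$0,\dots,w-1$ and move consecutively. The total number of walkers is
\[
\kappa w=n\bigl(1-O(B^{-2/3})\bigr)=n-O(n^{8/9}).
\]

\emph{Step 2: the hidden state.}
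A \emph{sojourn} of a cluster is a maximal interval of rounds spent at one site.
The cluster is \emph{busy} during sojourns of length at least two, and
\emph{idle} otherwise. During each busy sojourn, its members follow a fresh
independent copy of the coupling in Corollary~\ref{cor:inner} on that site.
Call this its \emph{inner} coupling.

A cluster busy in round $t$ keeps its site from $t-1$ to $t$ or from $t$ to
$t+1$. By Lemma~\ref{lem:lane}, at most $2L$ clusters are busy in any round.

Let $\Sigma_t$ consist of the outer hidden states at times $t$ and $t+1$, the
set of busy clusters, and their current inner states. To update it, first draw
the outer state at time $t+2$. Advance the inner chain of each cluster that
keeps its site from $t$ to $t+1$. Start a fresh inner chain for each other
cluster that keeps its site from $t+1$ to $t+2$. Thus $\Sigma$ is a
time-homogeneous Markov chain. Its set $\mathcal S$ of reachable states
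satisfies
\begin{equation}\label{eq:states}
\log|\mathcal S|\le O(B^2L\log B)+\kappa+2L\cdot O(B^{8/3}\log B)
=O(LB^{8/3}\log B).
\end{equation}

\emph{Step 3: writing the state.}
Let $\mathcal A$ be the set of permutations of $\{0,\dots,w-1\}$ that fix $0$.
Then $|\mathcal A|=(w-1)!\ge2^w$. Put $s=\lfloor\kappa/2\rfloor$. A Hamming ball
of radius $4L$ in $\mathcal A^s$ has at most $2^s|\mathcal A|^{4L}$ points.
Greedy selection, as in the Gilbert--Varshamov bound, gives a code of minimum
distance greater than $4L$ and size at least
\[
2^{-s}|\mathcal A|^{s-4L}\ge2^{w(s-4L)-s}=\exp\bigl(\Omega(LB^3)\bigr).
\]
By \eqref{eq:states}, we can assign distinct codewords to the states in
$\mathcal S$.

In round $t$, give the $s$ symbols of the codeword of $\Sigma_t$ to the first
$s$ clusters, and again to the last $s$ clusters. A leftover middle cluster
gets a fixed symbol. An idle cluster with symbol $a$, at a site in lane $\ell$,
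places member $j$ at
\[
a(j)+\zeta\pmod{q_\ell}.
\]
The shift $\zeta$ is uniform and is drawn afresh for each cluster and round,
independently of $\Sigma$. Busy clusters ignore their symbols. This defines
$X_t$ from $\Sigma_t$ and fresh randomness.

Subtracting the position of member $0$ recovers the symbol of an idle cluster.
Read every cluster in this way, using an arbitrary symbol when the differences
do not belong to $\mathcal A$. At most $2L$ symbols are wrong. Therefore
\begin{equation}\label{eq:decode}
\text{the first $s$ clusters determine $\Sigma_t$, and so do the last $s$,}
\end{equation}
by a fixed decoding rule applied to their positions in round $t$.

\emph{Step 4: $X$ is an avoidance coupling.}
The outer coupling prevents collisions between different clusters. A cluster
entering a new site occupies distinct vertices there, disjoint from its
previous vertices. A cluster remaining at its site follows its inner coupling.
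So $X$ is collision-free.

Given its sequence of sites, a simple random walk on $G$ has independent pieces
on its sojourns. Each piece is a uniformly started simple random walk on the
complete graph induced by that site. Our walkers have the same description.
Their site sequences have the correct law, and given the outer process, their
busy pieces are independent walks of this kind. Given the whole process
$\Sigma$, the idle positions of any one walker are independent and uniform,
because of the shifts $\zeta$. Hence $X$ is faithful.

\emph{Step 5: $X$ is Markovian.}
Consider a move by a member of cluster $c$ in round $t+1$. The history consists
of $X_1,\dots,X_t$ and the moves already made in round $t+1$. The destinations
of those moves are part of the current configuration.

Suppose that $c\le s$. The last $s$ clusters have not moved, so by
\eqref{eq:decode} the current configuration determines $\Sigma_t$. The law of
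$X_{t+1}$ given $X_1,\dots,X_t$ depends only on $\Sigma_t$, since $\Sigma$ is
Markov and the shifts are fresh. Conditioning this law on the moves already made
gives the law of the next move. It is therefore a function of the current
configuration and the turn.

Suppose instead that $c>s$. The first $s$ clusters have moved, so the current
configuration determines $\Sigma_{t+1}$. The law of $X_{t+1}$ given
$X_1,\dots,X_t$ and $\Sigma_{t+1}$ depends only on $\Sigma_{t+1}$. Conditioning
on the moves already made gives the same conclusion. Neither rule depends
on~$t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
A finite-state coupling yields a tame one. Indeed, all its time shifts are
avoidance couplings, and this property is preserved by mixtures and weak
limits. Start the hidden chain from a limit point of the Ces\`aro averages of
its one-time laws, which is a stationary law.

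We construct tame couplings $X^{(1)},X^{(2)},\dots$ and integers
$m_1<m_2<\cdots$ such that
\begin{equation}\label{eq:blocks}
\frac{H(X^{(j)}_1,\dots,X^{(j)}_{m_i})}{m_i}<h+\frac1i
\qquad\text{for all }i\le j.
\end{equation}
Lemma~\ref{lem:sparse} provides $X^{(1)}$ and $m_1$. Given $X^{(j)}$, apply the
lemma with $m=m_j$ and a small $\varepsilon<1/(j+1)$. Entropy is continuous on
laws over a fixed finite set, so the $j$ strict inequalities persist for small
enough $\varepsilon$. The new coupling has entropy rate below $h+1/(j+1)$, so
any sufficiently large $m_{j+1}$ supplies the next inequality.

By compactness, a subsequence converges weakly to a process $X$. Stationarity,
faithfulness and absence of collisions are closed conditions on
finite-dimensional laws, so $X$ is a stationary avoidance coupling. Passing to
the limit in \eqref{eq:blocks} gives $h(X)\le h+1/i$ for every $i$. Hence
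$h(X)=h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arbitrary}]
Put $N=n+2$ and call $n+1,n+2$ the \emph{spares}. Cut time into frames of
$R=2n(n!+1)$ rounds. Independently, each frame is a \emph{restart} with
probability $\varepsilon>0$ and is \emph{ordinary} otherwise. We choose
$\varepsilon$ in Step~3.

\emph{Step 1: restarting without revealing the configuration.}
We first define virtual positions $V_t^i\in[N]$. In ordinary frames they follow
the current copy of the given coupling on $[n]$. In a restart frame, we draw a
fresh independent copy and bring the walkers to its first configuration as
follows.

Choose a permutation $\pi$ of $[n]$ taking each walker's old position to its
new one. Divide the frame into $n$ slots of $n!+1$ units, each unit having two
rounds. Assign the cycles of $\pi$ to slots by a uniform injection. Write a
cycle of length $c$ as $(v_1,\dots,v_c)$, from a uniform starting point. Draw a
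uniform multiple $a$ of $c$ in $[0,n!)$ and a fair bit $b$. The walker at $v_j$,
if there is one, makes two moves:
\begin{itemize}
\item to the spare $n+1+((j+b)\bmod2)$, in the first round of unit $a+j$ of the
slot;
\item to $\pi(v_j)$, in the second round of unit $a+j+1$.
\end{itemize}
In all other rounds it stays. At most one walker moves in each round. Each
spare is vacated before its next use, and each target is vacated before it is
entered. So there are no collisions.

For a fixed walker, $j$ is uniform on $[c]$, so $a+j$ is uniform on $[n!]$. Its
slot, departure unit and spare are therefore jointly uniform, whatever the old
and new configurations are. Its path through the frame reveals nothing about
either copy beyond its own two endpoints. In particular, its virtual positions
in ordinary frames are uniform on $[n]$ given its own virtual past and the
frame types.

\emph{Step 2: relabelling.}
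Set $Z_t^i=\Pi_t(V_t^i)$, where $\Pi_t=\Pi_{t-1}\sigma_t$ is a permutation of
$[N]$. In restart frames, $\sigma_t$ is the identity. In an ordinary round,
draw a fresh uniform two-element set $A\subset[N]$. Let $\sigma_t$ exchange the
elements of $A\cap[n]$ with the spares outside $A$, and fix everything else.

For $v\in[n]$, the point $\sigma_t(v)$ is either $v$ or a spare. In an ordinary
round, $V_t$ and $V_{t-1}$ both lie in $[n]^k$. Thus $Z_t^i=Z_{t-1}^j$ implies
$V_t^i=V_{t-1}^j$, and $Z$ is collision-free. Moreover,
$\sigma_t([n])=[N]\setminus A$, so $\sigma_t$ sends an independent uniform point
of $[n]$ to a uniform point of $[N]$.

At the start of each frame, reveal to the auditor of walker $i$ all earlier
frame types, all earlier permutations $\Pi_t$, and that walker's virtual past.
Given this information, the path of $Z^i$ through the frame has law
\begin{equation}\label{eq:frame}
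(1-\varepsilon)\,\mathrm{Unif}([N]^R)+\varepsilon\rho,
\end{equation}
where the probability law $\rho$ depends only on the current permutation and
the walker's current position. Within the frame, reveal only $Z^i$. Since $N$
and $R$ are fixed, all one-step conditional probabilities of \eqref{eq:frame}
tend to $1/N$ as $\varepsilon\to0$, uniformly over histories.

\emph{Step 3: exact calibration.}
Let $Z'$ be an independent copy of $Z$, with its own frame types, and add a
vertex $*$. Give the auditor of walker $i$ the above information for both
copies, together with its earlier output positions. Given this information,
$Z_t^i$ and $Z_t'^{\,i}$ are independent, with laws $p$ and $p'$, say. If
$Z_t^i=v$ and $Z_t'^{\,i}=1$, set $X_t^i=*$ with probability
\[
\frac1{p'(1)}\Bigl(1-\frac1{(N+1)\,p(v)}\Bigr).
\]
In every other case set $X_t^i=Z_t^i$. The displayed quantity tends uniformly to
$N/(N+1)$ as $\varepsilon\to0$. Fix $\varepsilon>0$ so that it always lies in
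$(0,1)$.

Each $v\in[N]$ now has conditional probability exactly $1/(N+1)$, and hence so
does $*$. By Proposition~\ref{prop:transfer}, $X$ is faithful on $K_{n+3}^*$.
A collision at $*$ would be a collision of $Z'$ at vertex $1$, and any other
collision would be a collision of $Z$. So $X$ is an avoidance coupling.

\emph{Step 4: tameness.}
At a frame boundary, record for each of $Z$ and $Z'$ the permutation and the
portion of the current copy used so far. These records determine the law of the
next frame, including the probabilities in Step~3, and they form a Markov chain.
It has a stationary law in which the two records are independent. In each, the
permutation is uniform and independent of the rest, and the number of ordinary
frames since the last restart is geometric. Each record is then a word over a
finite alphabet with finite expected length, so it has finite entropy.

To obtain a state for every round, add the phase within the frame and the
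complete outcome of the current frame. These take finitely many values. With a
uniform phase, the resulting chain is stationary, has finite one-time entropy,
and determines $X_t$. Thus $X$ is tame, and Theorem~\ref{thm:entropy} completes
the proof.
\end{proof}

\end{document}
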